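# Single functional index distribution estimation under independent right-censoring: near-minimax uniform rates over general sets of directions, up to the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the conditional distribution of a censored lifetime given a projection $\langle\theta,X\rangle$ of a Hilbertian covariate, uniformly in the direction, the conditioning point and time. The sample is i.i.d. and the censoring time is continuous and independent of the other variables. Under small ball and Hölder conditions, we give almost complete rates for a trimmed product-limit estimator. They hold for any bounded set of directions, compact or not, and the censoring survival function may vanish at the end of the time interval. For normalised directions, bounded covariates with small ball probabilities at least linear in the radius, and dominated conditional laws, we determine the minimax rate at confidence $1-n^{-2}$ within a factor $\log^2n$. It depends on the fat-shattering dimension of the directions and on an explicit censoring modulus, and it is attained with a data-driven bandwidth. There is no logarithmic gap for finite-dimensional sets, Sobolev ellipsoids or the Hilbert ball.

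**Keywords:** censored data, functional data, single index, product-limit estimator, almost complete convergence, minimax rate.

## 1. Introduction

Lifetimes are often recorded together with a curve. Smoothing over a space of curves gives very slow rates, so it is common to condition on one projection $\langle\theta,X\rangle$ instead (Ferraty, Peuch, and Vieu, 2003). As the direction is usually chosen from the data, one needs bounds that hold for all candidate directions at once.

Such bounds were obtained by Bouchentouf, Djebbouri, Rabhi and Sabri (2014) for complete data, and by Kadiri, Rabhi and Bouchentouf (2018) under censoring. Novo, Aneiros and Vieu (2019) obtained uniformity in the bandwidth for regression. Our starting point is Theorem 4.1 of Hamri, Mekki, Rabhi and Kadiri (2022). For a kernel estimator with inverse censoring weights, it states the uniform rate

$$O(a_n^{\alpha_1}+b_n^{\alpha_2})+O_{a.co.}\left(\sqrt{\frac{\log d_n^{S_{\mathcal H}}+\log d_n^{\Theta}}{n\phi(a_n)}}\right).\tag{1.1}$$

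Here $a_n,b_n$ are bandwidths, $\phi$ is a small ball function, and the $d_n$ are covering numbers, at radius $O(\log n/n)$, of compact sets of curves and directions. Time is confined to a compact set on which the censoring survival function is bounded away from zero.

A similar restriction on time appears in the classical theory of the estimator of Beran (1981), see Dabrowska (1989), and in the recent uniform rates of Bladt, Henzi, van den Heuvel and Ziegel (2026). Escobar-Bach and Van Keilegom (2019) reach the endpoint at a fixed covariate value, under an additional condition on the censoring law. Without covariates, whole-line and stopped product-limit estimators were studied by Gill (1983), Gu and Lai (1990), Csörgő (1996), and Chen and Lo (1997). Bitouzé, Laurent and Massart (1999) proved an exponential inequality for the error multiplied by the censoring survival function.

We ask for the best possible uniform rate when the set of directions and the censoring law are both arbitrary. For Hölder exponent $\alpha\le1$ and the class of laws in Section 5, the answer is, within a factor $\log^2 n$,

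$$r_n=\inf_{0<h\le1}\left\{h^\alpha+\rho_{F_0}\left(\frac{\log n+d(h)}{nh}\right)\right\}.\tag{1.2}$$

Here $d(h)$ is the fat-shattering dimension of the directions, and $\rho_{F_0}$ is a modulus determined by the censoring law and a dominating lifetime law $F_0$. To our knowledge, no such characterisation has been published. Our upper bound, which concerns a different estimator, also removes the time bias and the entropy of the curves from (1.1).

The proof separates censoring from the geometry of the directions. We bound the error deterministically in terms of a discrepancy that is convex in the kernel weights, and then control that discrepancy over all directions. Several tools are borrowed:

- offset symmetrisation (Liang, Rakhlin, and Sridharan, 2015);
- Gaussian perturbation of the parameter (Langford and Shawe-Taylor, 2002; Catoni and Giulini, 2017);
- chaining with sup-norm covers for relative bounds (Srebro, Sridharan, and Tewari, 2010);
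- bandwidth selection by comparison (Goldenshluger and Lepski, 2011).

Section 2 defines the model and the estimators. Sections 3 and 4 give the point-wise and uniform results. Section 5 proves the lower bound and computes examples.

## 2. The model and the estimates

### 2.1. The functional framework

Let $X$ take values in a separable Hilbert space $\mathcal H$. The lifetime $T\in(0,\infty]$ has no atom in $(0,\infty)$. The censoring time $C\in(0,\infty)$ is independent of $(X,T)$ and has a continuous survival function $g$. We observe $n$ independent copies $(X_k,Y_k,\delta_k)$ of $(X,T\wedge C,1_{T\le C})$.

Fix $\tau\in(0,\infty]$ such that $g>0$ on $[0,\tau)$. It may be the right endpoint of $C$. Write $\|F\|_\tau=\sup_{t<\tau}|F(t)|$. The target is

$$\Psi(\theta,t,x)=\Psi_\theta(t\mid\langle\theta,x\rangle),\qquad \Psi_\theta(t\mid u)=\mathbb P(T\le t\mid\langle\theta,X\rangle=u),$$

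for $\theta\in\Theta$ and $x\in S_{\mathcal H}$. Both sets are nonempty and bounded. We scale so that $\|\theta\|\le2$, and take $n\ge3$ large enough that $|\langle\theta,x\rangle|\le n$.

*The censoring modulus.* Let $F$ be a law on $(0,\infty]$, identified with its distribution function. Put $S=1-F$, and let $F(a,b)$ be the mass of $(a,b)$. For $t,b\in[0,\tau)$ and $s>0$, define $J_y(t)=\{v\le t:1/g(v)>y\}$ and

$$V_F(t)=\int_0^\infty\min\{F(J_y(t)),S(t)\}\,dy,$$

$$\mathcal E_F(b,s)=\sqrt{s\sup_{t\le b}V_F(t)}+\frac{s}{g(b)}+F(b,\tau),\qquad \rho_F(s)=\inf_{0\le b<\tau}\mathcal E_F(b,s).\tag{2.1}$$

The first two terms measure the stochastic error up to time $b$. The third is the mass left after $b$.

*The size of $\Theta$.* Let $N(r)\le\infty$ be the least number of closed balls of radius $r$ that cover $\Theta$. Vectors $z_1,\dots,z_d$ in the unit ball are *$h$-shattered* if there are reals $c_j$ such that, for every $\omega\in\{-1,1\}^d$, some $\theta^\omega\in\Theta$ satisfies

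$$\omega_j(\langle\theta^\omega,z_j\rangle-c_j)\ge h\quad\text{for all }j.$$

The fat-shattering dimension $d(h)$ is the largest such $d$.

Let $R=R_n\ge1$ satisfy $\mathbb P(\|X\|>R)\le n^{-5}$. It can be taken constant for bounded $X$, and of order $\sqrt{\log n}$ for Gaussian $X$. With a large absolute constant $A$, put

$$D(h)=A\min\Big\{\log n+\inf_{r\ge0}\Big[\log N(r)+\frac{R^2r^2}{h^2}\Big],\ R^2(1+d(h))\log^4n\Big\}.\tag{2.2}$$

This is nonincreasing in $h$. For a single direction it equals $A\log n$.

### 2.2. The estimators

Let $Q$ be a nonzero finite measure with finite support in $(0,\infty)\times\{0,1\}$, and let $s>0$. Let $\hat b$ be the largest $t$ with $Q(t\le Y<\tau,\delta=1)\ge4s$, or $0$ if there is none. With $\hat H(t)=Q(Y\ge t)$, the *trimmed product-limit estimate* is

$$\hat S(t)=1-\hat F(t)=\prod_{v\le t\wedge\hat b}\Big(1-\frac{Q(Y=v,\delta=1)}{\hat H(v)}\Big).\tag{2.3}$$

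Thus the product stops when too few *uncensored* observations remain. For $t\le\hat b$, put $\hat g(t)=\hat H(t)/\{\hat H(0)\hat S(t-)\}$. This function is nonincreasing, because at each support point $\hat H$ falls by at least the same proportion as $\hat S$. Multiplying $Q$ and $s$ by a common constant changes neither $\hat F$ nor $\hat g$.

We use the kernel $\Gamma(v)=\mathbb Ee^{-|v+Z|}$, with $Z$ standard normal. It is even and log-concave, it is of order $e^{-|v|}$, and $\log\Gamma$ is 1-Lipschitz. The estimator $\widehat\Psi_h(\theta,\cdot,x)$ is (2.3) with $s=D(h)$, where $Q$ gives mass

$$\Gamma_k=\Gamma(\langle\theta,X_k-x\rangle/h)$$

to $(Y_k,\delta_k)$. If $\tau$ is the endpoint of $C$, it need not be known.

We select the bandwidth at each $(\theta,x)$ from the grid $\mathcal A=\{2^{-j}:0\le j\le\log_2n\}$. Put $\hat s_h=\min\{1,D(h)/\sum_k\Gamma_k\}$. Define $\hat\rho_h$ by (2.1), with $F,g$ replaced by $\widehat\Psi_h,\hat g$ and with $b\le\hat b$. For a second large absolute constant $A'$, set

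$$\mathrm{pen}(h)=A'\max_{h''\ge h}\hat\rho_{h''}(\hat s_h),$$

$$\mathrm{crit}(h)=\max_{h'\le h}\big\{\|\widehat\Psi_h-\widehat\Psi_{h'}\|_\tau-\mathrm{pen}(h')\big\}_++\mathrm{pen}(h).$$

Let $\hat h$ be the smallest minimiser of $\mathrm{crit}$ on $\mathcal A$, and put $\widehat\Psi=\widehat\Psi_{\hat h}$. Apart from the data, this estimator uses only $\Theta$, $R$ and $\tau$.

### 2.3. Assumption on the functional variable

Let $\phi_{\theta,x}(h)=\mathbb P(|\langle\theta,X-x\rangle|\le h)$. Each hypothesis is required for all $\theta\in\Theta$ and $x\in S_{\mathcal H}$.

**(H1)** $\phi_{\theta,x}(h)\ge\phi(h)>0$ for $0<h\le1$, and $\phi_{\theta,x}(2h)\le L_0\phi_{\theta,x}(h)$ for all $h>0$.

### 2.4. The non-parametric model

**(H2)** For some $\alpha\in(0,1]$ and all real $u$,
$$\|\Psi_\theta(\cdot\mid u)-\Psi(\theta,\cdot,x)\|_\tau\le L_1|u-\langle\theta,x\rangle|^\alpha.$$

No Hölder condition in time is imposed. The last hypothesis is used only for bandwidth selection and in Section 5.

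**(H3)** There is a law $F_0$ such that $\Psi_\theta(\cdot\mid u)\le L_2F_0$, as measures on $(0,\infty]$, for all $u$.

In Sections 3 and 4, the constants in $\lesssim$ and $\asymp$ are absolute, except that they may depend on $L_0,L_1,L_2$ when the corresponding hypothesis is used.

## 3. Asymptotic study

All exceptional probabilities in our upper bounds are summable in $n$, so the rates hold almost completely. We begin with a fixed direction and a fixed curve.

**Theorem 3.1.** *Let $\Theta=\{\theta\}$, $S_{\mathcal H}=\{x\}$ and $1/n\le h\le1$. Under (H1) and (H2), with probability at least $1-n^{-3}$,*

$$\|\widehat\Psi_h(\theta,\cdot,x)-\Psi(\theta,\cdot,x)\|_\tau\lesssim h^\alpha+\rho_{\Psi(\theta,\cdot,x)}\Big(\frac{\log n}{n\phi(h)}\Big).$$

**Proof.** Let $\mathcal U$ consist of the functions $u(y)1_J(y)$ and $\delta\,u(y)1_J(y)$ of $(y,\delta)$, where $u\ge0$ is bounded and nondecreasing and $J$ is an interval starting at $0$. For finite measures $P,Q$, define

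$$\Delta(P,Q)=\sup_{f\in\mathcal U}\{2|Qf-Pf|-(P+Q)f^2\}.$$

Step functions with rational parameters give the same supremum, so no measurability problem arises. The functional $\Delta$ is jointly convex and positively homogeneous, and it is at most the total mass of $P+Q$. Rescaling $f$ shows that $\Delta(P,Q)\le s$ is equivalent to

$$|Qf-Pf|^2\le s\,(P+Q)f^2\quad\text{for all }f\in\mathcal U.\tag{3.1}$$

For a weight $w:\mathcal H\to[0,1]$, let $P^wf=\mathbb E[w(X)f(Y,\delta)]$, and let $P_n^w$ be its empirical version. Let $P_F$ be the law of $(Y,\delta)$ when $T$ has law $F$.

Take $w=\Gamma(\langle\theta,\cdot-x\rangle/h)$, $m=\mathbb Ew(X)$ and $\Psi_h(t)=\mathbb E[w(X)1_{T\le t}]/m$. The function $\Psi_h$ is continuous, and independence of $C$ gives $P^w=mP_{\Psi_h}$. By Lemma 3.4 with $\lambda=1/9$ and Markov's inequality,

$$n\Delta(P^w,P_n^w)\le D(h)\tag{3.2}$$

with probability at least $1-n^{-3}$. On this event, Lemma 3.3 applied to $Q=P_n^w/m$ gives, with an absolute constant,

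$$\|\widehat\Psi_h-\Psi_h\|_\tau\lesssim\rho_{\Psi_h}\big(D(h)/(nm)\big).\tag{3.3}$$

Lemma 3.1(ii) then yields the decomposition

$$\|\widehat\Psi_h-\Psi\|_\tau\lesssim\|\Psi_h-\Psi\|_\tau+\rho_\Psi\big(D(h)/(nm)\big).$$

Lemmas 3.2 and 3.1(i) finish the proof. ∎

It remains to prove the four lemmas.

**Lemma 3.1.** *For all laws $F,F'$:*

*(i) $\rho_F$ is nondecreasing and continuous, $\rho_F(0+)=0$, $\rho_F(s)\ge s$, and $\rho_F(\lambda s)\le\lambda\rho_F(s)$ for $\lambda\ge1$.*

*(ii) $\rho_{F'}\le2\rho_F+3\|F-F'\|_\tau$.*

*(iii) If $F'\le LF$ as measures, then $\rho_{F'}\le L\rho_F$.*

*(iv) If $F$ is continuous and $S(t)>0$, then*
$$\frac{V_F(t)}2\le\int_0^t\frac{S(t)^2}{S(v)^2}\frac{dF(v)}{g(v)}\le V_F(t)\le\frac{S(t)}{g(t)}.$$

**Proof.** Parts (i) and (iii) follow from (2.1), since $\rho_F$ is concave and $F(b,\tau)\to0$ as $b\uparrow\tau$.

The set $J_y(t)$ is an interval ending at $t$, and it is empty for $y\ge1/g(t)$. With $\varepsilon=\|F-F'\|_\tau$, this gives $V_{F'}(t)\le V_F(t)+2\varepsilon/g(t)$. Part (ii) follows from $\sqrt{2s\varepsilon/g(b)}\le s/g(b)+\varepsilon$ and $F'(b,\tau)\le F(b,\tau)+2\varepsilon$.

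By Fubini's theorem, the integral in (iv) equals
$$\int_0^\infty\frac{S(t)F(J_y(t))}{S(t)+F(J_y(t))}\,dy,$$
which proves (iv). ∎

**Lemma 3.2.** *Under (H1) and (H2), $m\gtrsim\phi(h)$ and $\|\Psi_h-\Psi\|_\tau\lesssim h^\alpha$.*

**Proof.** Let $W=|\langle\theta,X-x\rangle|/h$. Then $m\ge\Gamma(1)\phi_{\theta,x}(h)$, and the bias is at most $L_1h^\alpha\mathbb E[\Gamma(W)W^\alpha]/m$. Splitting at the points $2^j$ gives
$$\mathbb E[\Gamma(W)W^\alpha]\lesssim\phi_{\theta,x}(h)\sum_{j\ge0}(2L_0)^je^{-2^{j-1}}\lesssim\phi_{\theta,x}(h).\qquad∎$$

The next lemma is deterministic.

**Lemma 3.3.** *Let $F$ be continuous and $\Delta(P_F,Q)\le s$. Then the estimate (2.3) satisfies $\|\hat F-F\|_\tau\lesssim\rho_F(s)$, and $\hat g\asymp g$ on $[0,\hat b]$.*

**Proof.** Write $P=P_F$, $H=Sg$, $d\Lambda=dF/S$ and $H_1(t)=\int_{(t,\tau)}g\,dF$.

*Step 1: consequences of (3.1).* If $f\in\mathcal U$ and $f\le1$, then (3.1) applied to $f^2$ gives $|Qf^2-Pf^2|\le\{s+(P+Q)f^2\}/2$. Hence

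$$Qf^2\le3Pf^2+s,\qquad Pf^2\le3Qf^2+s.\tag{3.4}$$

Substituting in (3.1) and rescaling, we get, for every $f\in\mathcal U$,

$$|Qf-Pf|\le2\sqrt{sPf^2}+s\|f\|_\infty.\tag{3.5}$$

Since $Q(\hat b<Y<\tau,\delta=1)<4s$, (3.4) gives $H_1(\hat b)\le13s$. If $\hat b>0$, it also gives

$$H_1(\hat b)\ge s,\qquad\text{and}\qquad H\ge s,\quad H/4\le\hat H\le4H\ \text{ on }[0,\hat b].\tag{3.6}$$

*Step 2: the error before $\hat b$.* Suppose $\hat b>0$ and fix $t\le\hat b$. Put

$$\psi(v)=\frac{S(t)\hat S(v-)}{S(v)\hat H(v)}1_{v\le t},\qquad I(y)=\int_0^y\psi\,d\Lambda.$$

Both $\delta\psi(y)$ and $I(y)$ belong to $\mathcal U$, because $\hat g$ is nonincreasing. Integrating $d(\hat S/S)$ gives Duhamel's identity $S(t)-\hat S(t)=Q(\delta\psi)-QI$. Fubini's theorem gives

$$PI=P(\delta\psi),\qquad PI^2=2\int I\psi H\,d\Lambda=2P(\delta\psi I).\tag{3.7}$$

Thus $S(t)-\hat S(t)=(Q-P)(\delta\psi)-(Q-P)I$. By Cauchy–Schwarz, $PI^2\le4P(\delta\psi^2)$.

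Let $M(t)=\sup_{v\le t}\hat S(v)/S(v)<\infty$. By (3.6), $\psi(v)\le4M(t)S(t)/\{S(v)g(v)\}$. So $\psi$ and $I$ are bounded by $4M(t)/g(t)$, and $P(\delta\psi^2)\le16M(t)^2V_F(t)$ by Lemma 3.1(iv). Now (3.5) yields

$$|\hat S(t)-S(t)|\le M(t)\big\{24\sqrt{sV_F(t)}+8s/g(t)\big\}.\tag{3.8}$$

*Step 3: $M$ is bounded.* If $H(t)\ge10^4s$, then (3.8) and $V_F\le S/g$ give $|\hat S/S-1|\le M(t)/4$ on $[0,t]$. Hence $M(t)\le4/3$ and $|\hat S/S-1|\le1/3$ there.

Let $t_0$ be the first time at which $H\le10^4s$. If $t_0\le t\le\hat b$, then $H(t)\asymp\hat H(t)\asymp s$ by (3.6). Monotonicity of $g$ and $\hat g$ gives

$$1\ge\frac{S(t)}{S(t_0)}\ge\frac{H(t)}{H(t_0)}\gtrsim1,\qquad 1\ge\frac{\hat S(t-)}{\hat S(t_0-)}\ge\frac{\hat H(t)}{\hat H(t_0)}\gtrsim1.$$

Therefore $\hat S(t-)\asymp S(t)$ on all of $[0,\hat b]$. This gives $M(\hat b)\lesssim1$ and $\hat g\asymp g$. As $\hat F$ is constant after $\hat b$, (3.8) implies $\|\hat F-F\|_\tau\lesssim\mathcal E_F(\hat b,s)$. Both conclusions are trivial when $\hat b=0$.

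*Step 4: $\hat b$ nearly minimises $\mathcal E_F(\cdot,s)$.* If $b\ge\hat b$, then $F(\hat b,b)\le H_1(\hat b)/g(b)\le13s/g(b)$. Hence $\mathcal E_F(\hat b,s)\le14\,\mathcal E_F(b,s)$.

If $b<\hat b$, then $s/g(\hat b)\le H_1(\hat b)/g(\hat b)\le F(b,\tau)$. For $b<t\le\hat b$, the definition of $V_F$ gives
$$sV_F(t)\le sV_F(b)+sF(b,t)/g(t)\le sV_F(b)+F(b,\tau)^2.$$
Hence $\mathcal E_F(\hat b,s)\le3\,\mathcal E_F(b,s)$. ∎

Let $\epsilon_k$ be independent random signs, and write $f_k=f(Y_k,\delta_k)$. For $a\in[-1,1]^n$ and $w\in[0,1]^n$, put

$$\Xi(a,w)=\sup_{f\in\mathcal U}\Big\{2\Big|\sum_k\epsilon_ka_kw_kf_k\Big|-\sum_kw_kf_k^2\Big\}=\sup_{f\in\mathcal U}\frac{(\sum_k\epsilon_ka_kw_kf_k)^2}{\sum_kw_kf_k^2},$$

with $0/0=0$. A weight function $w$ is identified with the vector $(w(X_k))_k$.

**Lemma 3.4.** *(i) Given the data, $\mathbb E_\epsilon\exp\{2\,\Xi(a,w)/9\}\le8n^2$.*

*(ii) For any countable family of weights and any $\lambda>0$,*
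$$\mathbb E\exp\{\lambda n\sup_w\Delta(P^w,P_n^w)\}\le\mathbb E\exp\{2\lambda\sup_w\Xi(\mathbf 1,w)\}.$$

**Proof.** (i) The expectation is convex in $a$ and in $w$ separately. We may therefore assume $a\in\{-1,1\}^n$ and $w\in\{0,1\}^n$, and by symmetry $a=\mathbf 1$.

Order the observations with $w_k=1$ by $Y_k$. On them, $(f_k)$ is nondecreasing on an initial segment of the list, or of its uncensored sublist, and is zero elsewhere. There are at most $2n$ nonempty segments. So $\Xi$ is bounded by a maximum of at most $4n$ variables $\|\Pi_p(\pm\epsilon)\|^2$, where $\Pi_p$ is the projection on the cone of nondecreasing vectors in $\mathbb R^p$ and $p\le n$.

For a standard Gaussian vector $\xi$, the law of $\|\Pi_p\xi\|^2$ is a mixture of $\chi^2_l$ laws, in which $l$ has generating function $z(z+1)\cdots(z+p-1)/p!$ (Robertson, Wright, and Dykstra, 1988, Sections 2.3–2.4). Taking $z=2$ gives $\mathbb E\exp(3\|\Pi_p\xi\|^2/8)=p+1$. We may write $\epsilon=\sqrt{\pi/2}\,\mathbb E[\xi\mid\operatorname{sign}\xi]$, and $\|\Pi_p\cdot\|^2$ is convex. Since $\pi/9<3/8$, Jensen's inequality bounds the expectation in (i) by $4n(n+1)\le8n^2$.

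(ii) By Jensen's inequality, replace $P^w$ by its empirical version from an independent second sample. Exchanging the $k$th observations of the two samples changes the sign of the $k$th linear term and preserves the quadratic term. We may thus insert the signs $\epsilon_k$. The resulting supremum is at most the sum of two copies of $\sup_w\Xi(\mathbf 1,w)$, and Cauchy–Schwarz concludes. ∎

## 4. Uniform almost complete convergence

### 4.1. Conditional distribution estimation

**Theorem 4.1.** *Let $\Theta$ and $S_{\mathcal H}$ be bounded sets as in Section 2.1, and let $1/n\le h\le1$. Under (H1) and (H2), with probability at least $1-n^{-3}$, simultaneously for all $\theta\in\Theta$ and $x\in S_{\mathcal H}$,*

$$\|\widehat\Psi_h(\theta,\cdot,x)-\Psi(\theta,\cdot,x)\|_\tau\lesssim h^\alpha+\rho_{\Psi(\theta,\cdot,x)}\Big(\frac{D(h)}{n\phi(h)}\Big).$$

**Proof.** By the proof of Theorem 3.1, it suffices to establish (3.2) for all $(\theta,x)$ at once. Split each weight according to whether $\|X\|\le R$. With probability at least $1-n^{-4}$ no observation lies outside this ball, and the outer part then has discrepancy at most $n^{-5}$. By subadditivity,

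$$\Delta(P^w,P_n^w)\le n^{-5}+\Delta^*,$$

where $\Delta^*$ is the supremum of the discrepancy over the weights

$$w_{\theta,u}(z)=\Gamma\big((\langle\theta,z\rangle-u)/h\big)1_{\|z\|\le R},\qquad\theta\in\Theta,\ |u|\le n.$$

By continuity, countably many pairs $(\theta,u)$ suffice. Now apply Lemma 4.1 with a nearly optimal $r$, or Lemma 4.3, according to which term gives the minimum in (2.2). ∎

**Lemma 4.1.** *For each $r\ge0$ with $N(r)<\infty$, with probability at least $1-n^{-4}$,*
$$n\Delta^*\lesssim\log n+\log N(r)+R^2r^2/h^2.$$

**Proof.** For $\|z\|\le R$, consider the unit vector
$$\iota(z)=2^{-1/2}\big(z/R,\ 1,\ \sqrt{1-\|z\|^2/R^2}\big)\in\mathcal H\oplus\mathbb R^2.$$
Fix an orthonormal basis of this space. For a vector $\eta$ in it, let $\mu_\eta$ be the law of a sequence $\xi$ of independent variables $\xi_j\sim\mathcal N(\eta_j,1)$. Put $W_\xi(z)=\sum_j\xi_j\iota_j(z)$, set to zero if the series diverges. Under $\mu_\eta$ this has law $\mathcal N(\langle\eta,\iota(z)\rangle,1)$. Also $\mathrm{KL}(\mu_\eta,\mu_0)=\|\eta\|^2/2$.

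Let $\theta_0$ run over the centres of a minimal $r$-cover, and $u_0$ over $h\mathbb Z\cap[-n,n]$. There are at most $3n^2N(r)$ pairs. For each, define
$$w_\xi(z)=\exp\big\{-\big|(\langle\theta_0,z\rangle-u_0)/h+W_\xi(z)\big|\big\}1_{\|z\|\le R},\qquad\Delta_\xi=\Delta(P^{w_\xi},P_n^{w_\xi}).$$
By Lemma 3.4, Fubini's theorem and Markov's inequality, with probability at least $1-n^{-4}$ all pairs satisfy
$$\int e^{n\Delta_\xi/9}\,d\mu_0(\xi)\le24n^8N(r).$$

Given $(\theta,u)$, choose a pair with $\|\theta-\theta_0\|\le r$ and $|u-u_0|\le h$. Take $\eta=\sqrt2\,h^{-1}(R(\theta-\theta_0),u_0-u,0)$. By the definition of $\Gamma$, we have exactly $w_{\theta,u}=\int w_\xi\,d\mu_\eta$. Convexity of $\Delta$ and the Donsker–Varadhan inequality give
$$\frac n9\Delta(P^{w_{\theta,u}},P_n^{w_{\theta,u}})\le\int\frac{n\Delta_\xi}9\,d\mu_\eta\le\frac{\|\eta\|^2}2+\log\int e^{n\Delta_\xi/9}\,d\mu_0.$$
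Finally, $\|\eta\|^2/2\le R^2r^2/h^2+1$. ∎

The second bound rests on the fact that, in a Hilbert space, the dimension at scale $h$ controls all finer scales.

**Lemma 4.2.** *For $0<\varepsilon\le h$, $\ 1+d(\varepsilon)\le\lceil h^2/\varepsilon^2\rceil(1+d(h))$. In particular, $d$ is finite.*

**Proof.** Let $p=\lceil h^2/\varepsilon^2\rceil$. From $d$ vectors that are $\varepsilon$-shattered, form $\lfloor d/p\rfloor$ disjoint blocks of size $p$. In each block choose signs $\sigma_j$ with $\|\sum\sigma_jz_j\|^2\le p$. This is possible because the average over all signs is $\sum\|z_j\|^2$. The vectors $p^{-1/2}\sum\sigma_jz_j$, with levels $p^{-1/2}\sum\sigma_jc_j$, are $\varepsilon\sqrt p$-shattered. So $\lfloor d/p\rfloor\le d(h)$. Finiteness follows from $d(3)=0$. ∎

**Lemma 4.3.** *With probability at least $1-n^{-4}$, $\ n\Delta^*\lesssim R^2(1+d(h))\log^4n$.*

**Proof.** Since $\Delta^*\le2$, we may assume $R\le n$. We use the following result of Alon, Ben-David, Cesa-Bianchi and Haussler (1997). Let $0<\varepsilon\le1$, and let a class of $[-2,2]$-valued functions on at most $n$ points have fat-shattering dimension $d$ at scale $\varepsilon/4$. Then it has a sup-norm $\varepsilon$-cover whose log-cardinality is $\lesssim(1+d)\log^2(2n/\varepsilon)$.

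Condition on the data and discard the indices with $\|X_k\|>R$. Let $\ell=\lceil\log_2n\rceil$. For $0\le j\le\ell$, apply this result to the vectors $(\langle\theta,X_k/R\rangle)_k$ with $\varepsilon=2^{-j-1}h/R$, and discretise $u$ with step $2^{-j-1}h$. By Lemma 4.2, the vectors $v=((\langle\theta,X_k\rangle-u)/h)_k$ have a sup-norm $2^{-j}$-cover with log-cardinality at most $4^jB$, where
$$B\asymp R^2(1+d(h))\log^2n.$$

Let $v^j$ approximate $v$ in the $j$th cover. Put $w=\Gamma(v)$, $w^j=\Gamma(v^j)$ and $w^{-1}=0$, coordinatewise. Because $\log\Gamma$ is 1-Lipschitz,
$$w^j\le ew,\qquad|w-w^\ell|\le2w/n,\qquad w^j-w^{j-1}=7\cdot2^{-j}a^jw^j\ \text{ with }|a^j|\le1.$$
Let $\Xi_j$ be the maximum of $\Xi(a^j,w^j)$ over the at most $\exp(2\cdot4^jB)$ pairs that occur. Telescoping, with Cauchy–Schwarz for the remainder $w-w^\ell$, gives
$$\Xi(\mathbf 1,w)\le\Big(2+12\sum_{j=0}^\ell2^{-j}\sqrt{\Xi_j}\Big)^2\le8+288(\ell+1)\sum_{j=0}^\ell4^{-j}\Xi_j.$$

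By Lemma 3.4(i) and Jensen's inequality, $\mathbb E_\epsilon\exp(2\cdot4^{-j}\Xi_j/9)\le8n^2e^{2B}$. Take $\lambda=1/\{2592(\ell+1)^2\}$. Convexity of the exponential and Lemma 3.4(ii) give $\mathbb Ee^{\lambda n\Delta^*}\le16n^2e^{2B}$. Markov's inequality completes the proof. ∎

**Remark 4.1 (comparison with (1.1)).** Suppose that $g$ is bounded below on $[0,\tau)$. Then $\rho_F(s)=O(\sqrt s)$ for $s\le1$, uniformly in $F$. Condition (A4) of Hamri et al. (2022), as printed, forces $N(r)$ to be polynomial in $1/r$ and the numerator in (1.1) to be at least of order $\log n$. If $\|X\|$ has a finite moment of some positive order, the choice $r=1/(nR)$ then gives $D(h)=O(\log n)$. Theorem 4.1 becomes
$$O(a_n^\alpha)+O_{a.co.}\Big(\sqrt{\log n/(n\phi(a_n))}\Big).$$

The doubling condition in (H1), which they do not assume, can be avoided in this comparison. Lemmas 4.1 and 4.3 hold unchanged if $e^{-|v|}$ is replaced by $e^{-(|v|-\log n)_+}$ in the definition of $\Gamma$. Take $h=a_n/\log n\ge1/n$. The weights are then $\gtrsim1$ within distance $a_n$ and $\lesssim1/n$ beyond $2a_n$. So $m\gtrsim\phi(a_n)$ and the bias is $\lesssim a_n^\alpha+1/(n\phi(a_n))$, which gives the same rate.

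### 4.2. Data-driven bandwidth

**Theorem 4.2.** *Under (H1)–(H3), with probability at least $1-n^{-2}$,*

$$\sup_{\theta\in\Theta}\sup_{x\in S_{\mathcal H}}\sup_{t<\tau}|\widehat\Psi(\theta,t,x)-\Psi(\theta,t,x)|\lesssim\min_{h\in\mathcal A}\Big\{h^\alpha+\rho_{F_0}\Big(\frac{D(h)}{n\phi(h)}\Big)\Big\}.$$

**Proof.** With the stated probability, (3.2) holds for all $\theta$, $x$ and $h\in\mathcal A$. Fix $(\theta,x)$. We record three facts.

First, $\hat s_h$ is nonincreasing in $h$, and (3.4) with $f=1$ gives $\hat s_h\asymp\min\{1,D(h)/(nm)\}$. Since errors never exceed 1, (3.3) becomes
$$\|\widehat\Psi_h-\Psi_h\|_\tau\le c_0\,\rho_{\Psi_h}(\hat s_h),\tag{4.1}$$
with $c_0$ absolute.

Second, $\hat\rho_h\asymp\rho_{\widehat\Psi_h}$ with absolute constants. Indeed $\hat g\asymp g$ on $[0,\hat b]$, and $\widehat\Psi_h$ has no mass in $(\hat b,\tau)$, so values $b>\hat b$ do not lower the infimum in (2.1).

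Third, $\Psi_h$ is a mixture of the laws $\Psi_\theta(\cdot\mid u)$, so $\rho_{\Psi_h}\le L_2\rho_{F_0}$.

Now fix $h\in\mathcal A$ and let $e_h$ be the expression in braces. The three facts and Lemma 3.2 give $\|\widehat\Psi_h-\Psi\|_\tau\lesssim e_h$. For $h''\ge h$, Lemma 3.1(ii) and (4.1) give
$$\rho_{\widehat\Psi_{h''}}(\hat s_h)\le2\rho_{\Psi_{h''}}(\hat s_h)+3c_0\rho_{\Psi_{h''}}(\hat s_{h''})\lesssim e_h.$$
Hence $\mathrm{pen}(h)\lesssim e_h$.

For $h'\le h$ we have $\|\widehat\Psi_h-\Psi_{h'}\|_\tau\lesssim e_h$. If $A'$ is large enough, the same two inequalities give
$$\|\widehat\Psi_{h'}-\Psi_{h'}\|_\tau\le2c_0\rho_{\widehat\Psi_h}(\hat s_{h'})+O(e_h)\le\mathrm{pen}(h')+O(e_h).\tag{4.2}$$
It follows that $\mathrm{crit}(\hat h)\le\mathrm{crit}(h)\lesssim e_h$.

If $\hat h\le h$, use (4.2) with $h'=\hat h$, together with $\mathrm{pen}(\hat h)\le\mathrm{crit}(\hat h)$. If $\hat h>h$, use $\|\widehat\Psi_{\hat h}-\widehat\Psi_h\|_\tau\le\mathrm{crit}(\hat h)+\mathrm{pen}(h)$. In both cases $\|\widehat\Psi-\Psi\|_\tau\lesssim e_h$. ∎

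### 4.3. Conditional quantile estimation

Let $\vartheta_\theta(\gamma,x)=\inf\{t<\tau:\Psi(\theta,t,x)\ge\gamma\}$, with $\inf\emptyset=\tau$. Define $\hat\vartheta_\theta(\gamma,x)$ in the same way from the estimator of Theorem 4.1 or 4.2. Let $\varepsilon$ be the error bound in that theorem.

**Corollary 4.1.** *Let $c,l>0$. On the event of the theorem,*
$$|\hat\vartheta_\theta(\gamma,x)-\vartheta_\theta(\gamma,x)|\le(\varepsilon/c)^{1/l}$$
*for all $(\theta,x,\gamma)$ such that $\varepsilon<c$, $\vartheta_\theta(\gamma,x)<\infty$ and*
$$|\Psi(\theta,t,x)-\gamma|\ge c\min\{1,|t-\vartheta_\theta(\gamma,x)|\}^l\quad\text{for all }t\in[0,\tau).$$

**Proof.** If $t$ lies strictly between the two quantiles, then $\gamma$ lies between the true and estimated distribution functions at $t$. Hence $|\Psi(\theta,t,x)-\gamma|\le\varepsilon$. ∎

## 5. Optimality of the rates

### 5.1. The minimax rate

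Let $\mathcal H$ have an orthonormal basis $e_0,e_1,\dots$, and let $S_{\mathcal H}$ be its unit ball. We use the customary normalisation of the index: $\Theta$ is any nonempty subset of
$$\{\theta:\langle\theta,e_0\rangle=1,\ \|\theta-e_0\|\le1\}.$$
Examples are the ellipsoids
$$\Theta_\beta=\Big\{e_0+\sum_{j\ge1}\theta_je_j:\sum_{j\ge1}j^{2\beta}\theta_j^2\le1\Big\},\qquad\beta\ge0.$$
The case $\beta=0$ is a non-compact Hilbert ball.

Fix $\alpha$, $g$, $\tau$ and a continuous $F_0$ with $F_0(0,\tau)>0$. Let $\mathcal P$ be the set of laws of $(X,T)$ with $\|X\|\le5$ that satisfy (H1)–(H3) with $\phi(h)=h/4$ and $(L_0,L_1,L_2)=(4,1,2)$. Take $R=5$. Write $\mathrm{Err}$ for the triple supremum in Theorem 4.2, and define $r_n$ by (1.2).

**Theorem 5.1.** *There are $c_1,c_2>0$ such that the following hold for all large $n$.*

*(i) Every estimator, even one that knows $g$ and $F_0$, satisfies*
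$$\sup_{\mathcal P}\mathbb P(\mathrm{Err}\ge c_1r_n)\ge1/n.$$
*If $r_n\le n^{-\varsigma}$ for a fixed $\varsigma\in(0,1)$, then $1/n$ can be replaced by $1/2$, with $c_1$ depending on $\varsigma$.*

*(ii) The estimator $\widehat\Psi$ satisfies*
$$\sup_{\mathcal P}\mathbb P(\mathrm{Err}>c_2r_n\log^2n)\le n^{-2}.$$

*(iii) If $\Theta$ is finite-dimensional, replace $d(h)$ in (1.2) by $0$. If $\Theta=\Theta_\beta$, replace it by $h^{-q}$, where $q=2/(2\beta+1)$. In both cases (i) holds and (ii) holds without the factor $\log^2n$, with constants depending on the dimension or on $\beta$.*

**Proof.** *Upper bounds.* The minimum in Theorem 4.2 may be replaced by an infimum over all $h>0$. For $h\in[1/n,1]$ this follows by rounding $h$ up to the grid, and for other $h$ the expression is at least 1.

Given $h\le1$, use the bandwidth $h\log^2n$. Since $D(h\log^2n)\lesssim(1+d(h))\log^4n$, Lemma 3.1(i) gives (ii).

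For finite-dimensional $\Theta$, the choice $r=1/n$ gives $D(h)=O(\log n)$ for $h\ge1/n$. For $\Theta_\beta$ with $\beta>0$, we have $\log N(r)=O(r^{-1/\beta})$ (Kolmogorov and Tikhomirov, 1959). The choice $r=h^{2\beta/(2\beta+1)}$ gives $D(h)=O(\log n+h^{-q})$. This also holds for $\beta=0$, because $N(1)=1$. Conversely, $\Theta_\beta$ $h$-shatters $e_1,\dots,e_d$ whenever $h^2d^{2\beta+1}\le1$, so $d(h)\ge\lfloor h^{-q}\rfloor$. Part (iii) therefore follows from the proof of (i), which uses only a lower bound on $d(h)$.

*Lower bound: construction.* We have $r_n\to0$ by Lemmas 3.1(i) and 4.2. Put $h=(r_n/2)^{1/\alpha}$ and $d=d(h)$. By (1.2) and continuity, there is $s\le(\log n+d)/(nh)$ with $\rho_{F_0}(s)=h^\alpha$. Since $s\le h^\alpha\to0$, Lemma 5.1 below applies. It gives laws $F_\lambda$ with $\|F_\lambda-F_{\lambda'}\|_\tau=|\lambda-\lambda'|h^\alpha/16$.

Let $U$ be uniform on $[-4,4]$ and $\zeta(v)=(1-|v|)_+$. In each alternative, $T$ given $X$ has law $F_{\lambda(X)}$, where
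$$\lambda(X)=c\,\zeta\big((\langle\theta^*,X\rangle-u^*)/h\big),\qquad\theta^*\in\Theta,\quad 0<c\le1.$$
In both designs below, $\|X\|\le5$, and each $\langle\theta,X\rangle$ has a density that is at most $1/8$ and equals $1/8$ on $[-3,3]$. So (H1) holds, and (H3) holds by Lemma 5.1. The Kullback–Leibler divergence of the observed sample from the model $\lambda\equiv0$ is at most
$$ns\,\mathbb E\lambda(X)^2\le c^2(\log n+d)/4.\tag{5.1}$$
We use the Varshamov–Gilbert, Fano and Bretagnolle–Huber bounds (Tsybakov, 2009, Chapter 2).

*Case $d\ge\log n$.* Let $z_1,\dots,z_d$ be $h$-shattered. Since $\langle\theta,e_0\rangle=1$, we may project them on $e_0^\perp$ and adjust the levels. Then $|\langle\theta,z_j\rangle|\le1$. Take $X=Ue_0+z_J$, with $J$ uniform on $\{1,\dots,d\}$ and independent of $U$.

Choose $M\ge2^{d/8}$ sign vectors $\omega$ at mutual Hamming distance at least $d/8$. Alternative $\omega$ has $\theta^*=\theta^\omega$, $u^*=0$ and $c=1/4$. Under it, $\Psi_\theta(\cdot\mid u)=F_{\bar\lambda}$ with
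$$\bar\lambda=\frac cd\sum_{j=1}^d\zeta\Big(\frac{u+\langle\theta^\omega-\theta,z_j\rangle}h\Big).$$
Indeed, $J$ is conditionally uniform when $|u|\le3$, and all terms vanish when $|u|>3$. A change from $u$ to $u'$ moves $\bar\lambda$ by at most $\min\{1,|u-u'|/h\}\le|u-u'|^\alpha/h^\alpha$. So (H2) holds.

At $\theta=\theta^\omega$ and $x=0$, alternative $\omega$ gives $\bar\lambda=c$. Any other alternative $\omega'$ gives $\bar\lambda\le7c/8$, because the terms with $\omega_j\ne\omega'_j$ vanish. The targets are thus separated by at least $h^\alpha/512$. By (5.1) and Fano's inequality, under some alternative the error is at least $h^\alpha/1024$ with probability at least
$$1-\frac{d/32+\log2}{\log M}\ge\frac12.$$

*Case $d<\log n$.* Take $X=Ue_0$ and $u^*\in\{h,2h,\dots,\lfloor1/h\rfloor h\}$. Hypothesis (H2) holds as before. At $x=u^*e_0$, each alternative differs by $ch^\alpha/16$ from every other one and from the model $\lambda\equiv0$.

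With $c=1/4$, test one alternative against $\lambda\equiv0$. By (5.1) and the Bretagnolle–Huber bound, one error probability is at least $n^{-1/32}/4\ge1/n$.

If $r_n\le n^{-\varsigma}$, there are $M\ge n^\varsigma$ alternatives. With $c^2=\varsigma/2$, (5.1) is at most $(\log M)/4$, and Fano's inequality gives probability at least $1/2$. ∎

All these alternatives are exact single index models, so the lower bound also holds in that smaller class. The remaining lemma uses the hazard parametrisation of scores found in Ritov and Wellner (1988).

**Lemma 5.1.** *Let $0<s\le\int_{(0,\tau)}g\,dF_0$. There are continuous laws $F_\lambda\le2F_0$, affine in $\lambda\in[0,1]$ and equal to $F_0$ at $\lambda=0$, such that*
$$\mathrm{KL}(P_{F_\lambda},P_{F_0})\le\lambda^2s,\qquad\|F_1-F_0\|_\tau=\rho_{F_0}(s)/16.$$

**Proof.** Use the notation of Lemma 3.3 with $F=F_0$. Suppose that $\psi$ vanishes after some $t<\tau$, and that $\psi$ and $I(y)=\int_0^y\psi\,d\Lambda$ take values in $[0,1]$. Put $F_\lambda=F_0+\lambda SI$.

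Then $dF_\lambda/dF_0=1+\lambda(\psi-I)\in[0,2]$, and the likelihood ratio of $(Y,\delta)$ is $1+\lambda(\delta\psi-I)$. By (3.7), the $\chi^2$ divergence, which bounds KL, equals $\lambda^2\int\psi^2g\,dF_0$. Since $\psi$ can be scaled down, it suffices to achieve
$$\int\psi^2g\,dF_0\le s,\qquad S(t)I(t)\ge\rho_{F_0}(s)/16.$$

Choose $b$ with $H_1(b)=s$. Put $p=F_0(b,\tau)\ge s/g(b)$ and $z=\{s\sup_{v\le b}V_{F_0}(v)\}^{1/2}$. Then $\rho_{F_0}(s)\le z+2p$.

If $z\le2p$, choose $t$ with $F_0(b,t)=p/2$ and take $\psi=1_{(b,t]}$. Then $S(t)\ge S(b)/2$, so $I\le\log2$ and $S(t)I(t)\ge p/4$. Also $\int\psi^2g\,dF_0\le H_1(b)=s$.

If $z>2p$, choose $t\le b$ with $\sqrt{sV_{F_0}(t)}\ge z/2$ and take
$$\psi(v)=\sqrt{\frac s{V_{F_0}(t)}}\ \frac{S(t)}{S(v)g(v)}\,1_{v\le t}.$$
Both $\psi$ and $I$ are at most $\{s/g(t)\}/\sqrt{sV_{F_0}(t)}\le1$. Lemma 3.1(iv) gives $\int\psi^2g\,dF_0\le s$ and $S(t)I(t)\ge z/4$. ∎

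### 5.2. Examples

By Fubini's theorem, $V_{F_0}(t)=\int_{t'}^tdF_0/g$, where $S(t')=\min\{1,2S(t)\}$ and $S=1-F_0$. Substituting in (2.1) gives the following orders as $s\to0$, with constants depending on $F_0$ and $g$.

1. *Bounded inverse weights.* If $g$ is bounded below on $[0,\tau)$, then $\rho_{F_0}(s)\asymp s^{1/\nu}$ with $\nu=2$.
2. *Sufficient follow-up.* If $S(\tau-)=0$ and $g\asymp S^\kappa$ with $\kappa>0$, then $\rho_{F_0}(s)\asymp s^{1/\nu}$ with $\nu=\max(2,1+\kappa)$.
3. *Insufficient follow-up.* Suppose that $\tau<\infty$, $S(\tau)>0$, $F_0$ has a density bounded above and below on $[0,\tau]$, and $g(t)\asymp(\tau-t)^\kappa$. The same formula holds for $\kappa\ne1$. For $\kappa=1$, which includes uniform censoring, $\rho_{F_0}(s)\asymp\sqrt{s\log(1/s)}$.

In cases 2 and 3 the infimum is attained, up to constants, at $F_0(b,\tau)=s^{1/(1+\kappa)}$. Theorem 5.1(iii) gives these exact minimax orders, with $q=2/(2\beta+1)$:

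| Directions | $\rho_{F_0}(s)\asymp s^{1/\nu}$ | $\rho_{F_0}(s)\asymp\sqrt{s\log(1/s)}$ |
|---|---|---|
| Finite-dimensional | $(\log n/n)^{\alpha/(\nu\alpha+1)}$ | $(\log^2n/n)^{\alpha/(2\alpha+1)}$ |
| Ellipsoid $\Theta_\beta$ | $n^{-\alpha/(\nu\alpha+1+q)}$ | $(\log n/n)^{\alpha/(2\alpha+1+q)}$ |
| Hilbert ball $\Theta_0$ | $n^{-\alpha/(\nu\alpha+3)}$ | $(\log n/n)^{\alpha/(2\alpha+3)}$ |

Covering numbers in the norm can badly overstate the difficulty. For $\Theta=\{e_0+e_j:j\ge1\}$ they are infinite at small radii, just as for the Hilbert ball. But a unit vector has at most $h^{-2}$ coordinates of modulus at least $h$, so $2^{d(h)-1}\le h^{-2}$. By Theorem 5.1, the rate for this set is that of a single direction, up to logarithms.

## 6. Conclusion

Under independent censoring, the uniform error over the class $\mathcal P$ is governed by two quantities: the fat-shattering dimension of the directions at the scale of the bandwidth, and the censoring modulus. One estimator attains the resulting rate without knowing the smoothness, the lifetime law or the censoring law. It does so up to constants for finite-dimensional sets, Sobolev ellipsoids and the Hilbert ball, and within $\log^2n$ for every other normalised set.

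We do not know whether this last factor can always be removed. The lower bound is a worst case over designs and concerns all directions in $\Theta$ at once, so it does not settle the rate for estimating the true index alone. The constants $A$ and $A'$ have not been optimised and would need calibration in practice. Dependent samples, covariate-dependent censoring and smoothness above one are not covered.
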